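# The Limits of Eschewing Importance Sampling: Exponential Regret Against Changing Opponents Despite an Exact Value Table

Claude

*Autonomous unpublished manuscript*

## Abstract

ESCHER replaces importance-weighted regret estimates with the output of a history value function. Its regret bound nevertheless contains an inverse reach probability that is exponential in the horizon. We ask whether a better algorithm could use an exact value oracle to remove this factor. We study perfect-information games with $S$ states per step, $A$ learner actions and horizon $H$. The opponent's Markov strategy changes between rounds, and the learner competes only with Markov strategies.

Suppose that in each round the learner receives the exact value, *at every history*, of one Markov strategy of its choice. We show that for some $S=\mathrm{poly}(A,H)$ its regret is still $\Omega(\min\{T,\sqrt{A^HT/S}\})$. Importance sampling with no oracle matches this up to a polynomial factor. Exponential lower bounds also hold for any fixed number of such value tables, and for history-dependent strategies evaluated along the sampled trajectory, as in ESCHER. In contrast, evaluating a history-dependent strategy *off* the trajectory gives polynomial regret in these games, given exact arithmetic and unlimited computation. Our results concern regret against arbitrary opponent sequences and do not give lower bounds for self-play.

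## 1 Introduction

A learner that sees one trajectory per round has to judge strategies that it did not play. Importance sampling does this without bias, but with $A$ actions and horizon $H$ its weights can be as large as $A^H$. ESCHER (McAleer et al., 2023) avoids these weights. It samples from a fixed policy and reads its regret estimates from a history value function. With an exact value oracle, the estimates are bounded and the regret is $O(\sqrt T)$, however the opponent changes its strategy.

However, the exponential factor remains in the guarantee. The hidden constant is inversely proportional to the smallest probability with which the sampling policy plays to an information set. Under uniform sampling this probability is $A^{-(H-1)}$. If the learner must compete with all history-dependent strategies, exponential regret is unavoidable even with full information (Liu et al., 2022). To isolate what the oracle contributes, we therefore consider games with few world states and compete only with Markov strategies.

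Here there is good reason to expect the oracle to help. Regret is exponential with bandit feedback (Tian et al., 2021), but polynomial if the opponent's strategy is revealed after each round (Abbasi-Yadkori et al., 2013; Liu et al., 2022). When only the rewards change, the learner's own table of action values suffices for polynomial regret (Even-Dar et al., 2009). Moreover, the hard opponents of Tian et al. and Liu et al. come from finite families, and against a known finite family one exact value per round is as good as full information (Theorem 4(d)).

In this paper we show that in general the expectation is false. We construct opponents against which an entire exact value table improves on plain importance sampling by at most a polynomial factor. We then determine whether regret is exponential or polynomial for each of the four uses of the oracle in Table 1.

| Strategy evaluated | Values on the sampled trajectory | Values at all histories |
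|---|---|---|
| Markov | $A^{H/2}$ (Theorem 1) | $A^{H/2}$ (Theorem 1) |
| History-dependent | $A^{H/2-o(H)}$ (Theorem 3) | $1$ (Theorem 4(c)) |

*Table 1: The coefficient of $\sqrt T$ in the minimax regret, up to polynomial factors, for the games of Section 2 with fixed $A$, suitable $H\to\infty$ and $S=\mathrm{poly}(H)$, and large $T$. Tabular ESCHER uses the feedback in the lower left cell.*

The lower bounds hold for every update rule and every adaptive choice of sampling policy. The learner knows the rules, sees all of the opponent's moves on the trajectory, and receives values with infinite precision.

## 2 Background

### 2.1 Games and Value Functions

Fix $A,H\ge2$ and an even $S\ge2$. The zero-sum game $\mathcal G(S,A,H)$ starts in state $1$. At step $i\in[H]$ and state $s\in[S]$, the learner chooses $b\in[A]$. The opponent sees $b$ and either chooses the next state in $[S]$ or stops the game with learner utility $0$ or $1$. If it never stops, the utility is $1$ when the final state is odd and $0$ otherwise. The game has perfect information and $O(SAH)$ world states.

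A strategy is *Markov* if it depends only on the world state, which is $(i,s)$ for the learner and $(i,s,b)$ for the opponent. The opponent's strategy $\nu$ will always be Markov. Let $v(\pi,\nu)$ be the learner's expected utility. The *history value* $q(\pi,\nu,h,b)$ is its expected utility after taking action $b$ at history $h$.

For Markov $\pi$, this value depends only on $(i,s,b)$ and satisfies

$$Q^\pi_i(s,b)=\nu_i(\text{stop with }1\mid s,b)+\sum_{j\in[S]}\nu_i(j\mid s,b)V^\pi_{i+1}(j),\qquad V^\pi_i(s)=\sum_b\pi_i(b\mid s)Q^\pi_i(s,b),\tag{1}$$

where $V^\pi_{H+1}$ is the final utility. We call $Q^\pi$ the *value table* of $\pi$. It determines the value of every history of either player.

### 2.2 Regret and Feedback

The sequence $\nu^1,\dots,\nu^T$ is fixed in advance. In round $t$ the learner chooses a strategy $\pi^t$ and a sampling strategy $\beta^t$. Both may be history-dependent, both may depend on earlier rounds and on private randomness, and they may coincide. The learner sees one play of $(\beta^t,\nu^t)$ and receives one of the following.

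- **$k$ tables:** the value tables against $\nu^t$ of $k$ Markov strategies that it named before the round. With $k=1$, a learner that plays a Markov $\pi^t$ can obtain its whole history value function.
- **Trajectory values:** $q(\pi^t,\nu^t,h,b)$ for every $b$ and every learner history $h$ on the play.
- **All histories:** $q(\pi^t,\nu^t,h,b)$ for every $h$ and $b$.

For each kind of feedback, the minimax regret is

$$R^*_T=\inf_{\text{learner}}\ \sup_{\nu^1,\dots,\nu^T}\ \max_{\mu\text{ Markov}}\ \mathbb E\sum_{t=1}^T\big[v(\mu,\nu^t)-v(\pi^t,\nu^t)\big].$$

By multilinearity, the maximum is attained at a deterministic $\mu$.

### 2.3 ESCHER

Tabular ESCHER receives trajectory values and keeps $\beta^t$ fixed. At each visited information set, it runs regret matching on the unweighted advantages. Its analysis does not use the opponent's update rule, and it bounds regret against all strategies. Lower bounds on $R_T^*$ therefore limit how far that guarantee can be improved.

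## 3 Lower Bounds with Value Tables

Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *Suppose $\sqrt{S-1}\ge 8AH^2\ln(eS)$. With one table per round, for every $T$,*

$$R_T^*\ \ge\ \frac1{35}\min\Big\{T,\ \sqrt{A^HT/S}\Big\}.$$

The condition holds for some $S=O(A^2H^4\log^2(AH))$. By Theorem 4(a), the bound is then tight up to a factor $\mathrm{poly}(A,H)$.

In the construction, each action at each step permutes the states, and the permutations are redrawn every round. Their joint law is tilted so that one secret action sequence wins slightly more often than the others. At each step the opponent also stops with probability $1/(2H)$ and pays a random amount.

The table then shows a noisy value for the image of every state. Since values lie in $[0,1]$, most states have many near neighbors in value and cannot be told apart from them. As a result, the posterior mean of an $S\times S$ permutation matrix has expected squared Frobenius norm only $O(H\log S)$. The parts of the permutations that are revealed for different actions are nearly orthogonal. Information about the secret therefore shrinks by a factor of almost $A$ at each step.

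Two tables would defeat this construction, because subtracting one from the other cancels the noise. A different kind of noise handles any fixed number of tables.

**Theorem 2.** *Suppose $S\ge 8(32k^2H)^k$. With $k$ tables per round, for every $T$,*

$$R_T^*\ \ge\ \frac1{21}\min\Big\{T,\ \sqrt{e^{H/64}\,T/S}\Big\}.$$

Here the opponent occasionally jumps to one of $2k$ random states. The noise then lies in the span of the learner's own value vectors, so it adapts to whichever strategies the learner compares, even if they are arbitrarily close.

## 4 Lower Bound with Trajectory Values

ESCHER evaluates history-dependent strategies, which Theorems 1 and 2 do not cover. The next theorem treats exactly its feedback.

**Theorem 3.** *Suppose $\ell$ divides $H$ and $S\ge2A^{\ell-1}$. With trajectory values, for every $T$,*

$$R_T^*\ \ge\ \frac1{21}\min\Bigg\{T,\ \sqrt{\frac{A^HT}{(11A\ell\ln(2H))^{H/\ell}}}\Bigg\}.$$

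For fixed $A$ and $H=\ell2^\ell$, we may take $S=\mathrm{poly}(H)$, and the denominator is $2^{o(H)}$. Thus no sampling distribution or regret minimizer lets this feedback improve the base of the exponential.

## 5 Upper Bounds

Write $U_n=\sqrt{2A^nSHT\ln A}$.

**Theorem 4.** *In $\mathcal G(S,A,H)$, with exact arithmetic and unlimited computation:*

*(a) With no oracle, $R^*_T\le U_H$.*

*(b) With $S+1$ tables, $R^*_T\le U_0$.*

*(c) With values at all histories, $R^*_T\le U_2$. It suffices to read $S^2A^2H$ values per round.*

*(d) If all $\nu^t$ lie in a known countable set, regret $U_0+1$ is attainable with Markov $\pi^t$ from the single number $v(\pi^t,\nu^t)$ per round.*

Part (a) is standard importance sampling and is included for comparison. The other parts explain the restrictions in our lower bounds. The number of tables must be limited, history-dependent strategies cannot be evaluated everywhere, and the hard opponents must come from an uncountable family. In part (c), the learner uses branches that its own strategy never enters to evaluate many strategies at once.

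## 6 Discussion: Limitations and Future Research

Our lower bounds concern guarantees that hold against every opponent sequence. An algorithm that controls both players can avoid them, and we make no claim about the sample complexity of computing equilibria or about ESCHER's empirical performance. Our upper bounds are statistical: the algorithms take exponential time, and parts (b)–(d) rely on exact values.

Theorem 1 needs $S$ to grow with $H$. We do not know whether one table gives polynomial regret when $S$ is constant. Theorems 2 and 4(b) show that no fixed number of tables suffices in general and that $S+1$ do. Whether $\mathrm{poly}(H,\log S)$ tables suffice is open.

## A Proofs

Throughout, $\delta=1/(2H)$ and $\lambda=(1-\delta)^H\ge1/2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 Random Opponents and a Reduction

We start by describing the opponents. Each consists of random maps $\sigma_{i,b}:[S]\to[S]$ and independent random noise. At $(i,s,b)$ the opponent tosses a coin. With probability $1-\delta$ it moves to $\sigma_{i,b}(s)$, and otherwise it makes a *noise move*. The maps and the noise parameters are part of $\nu$, so the oracle does not average over them.

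We use two kinds of maps.

- **Permutations.** The $\sigma_{i,b}$ are independent uniform permutations.
- **Sign tables.** Divide the steps into $d=H/\ell$ blocks. Draw independent uniform signs $\chi_{r,w}$ for $r\in[d]$ and $w\in[A]^\ell$. The state stores a sign ($+$ for odd states) and the actions taken so far in the current block. When block $r$ is completed with actions $w$, the sign is multiplied by $\chi_{r,w}$ and the stored actions are erased. This uses at most $2A^{\ell-1}$ states. Unused states are mapped to state $1$.

We also use two kinds of noise, with all variables independent.

- **Stop noise.** Draw $\xi_i(s,b)$ uniformly from $[0,1]$. A noise move stops the game, with utility $1$ with probability $\xi_i(s,b)$ and $0$ otherwise.
- **Jump noise.** Let $m=2k$. Draw $J_i$ uniformly from $[S]^m$ and $\xi_i(s,b)$ uniformly from $[0,1]^m$. For each $r\in[m]$, a noise move goes to $J_{i,r}$ with probability $\xi_i(s,b)_r/m$. Otherwise it stops with utility $0$.

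Theorem 1 uses permutations with stop noise, Theorem 2 uses permutations with jump noise, and Theorem 3 uses sign tables with stop noise. In each case call the resulting law $\mathbb P_0$.

Let $g(s)=1$ for odd $s$ and $g(s)=-1$ for even $s$. For $a\in[A]^H$ define

$$f(a)=g\big(\sigma_{H,a_H}\circ\cdots\circ\sigma_{1,a_1}(1)\big).$$

Then $\mathbb E_0f(a)=0$. An *enlarged observation* is a random variable $Y$ that determines the feedback of one round and is generated from the opponent's parameters by a rule that depends only on the learner's choices for that round. Write $\phi_a(Y)=\mathbb E_0[f(a)\mid Y]$.

**Lemma 1.** *Fix one of the three constructions. Suppose that for all choices of the learner there is an enlarged observation with*

$$A^{-H}\sum_a\mathbb E_0\,\phi_a(Y)^2\le\alpha .$$

*Then $R_T^*\ge\frac1{21}\min\{T,\sqrt{T/\alpha}\}$.*

*Proof.* For any strategy $\pi$, let $p_\pi$ be the law under $\mathbb P_0$ of its action sequence, given that no noise move occurs. We claim that for a constant $v_0$ that does not depend on $\pi$,

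$$\mathbb E_0v(\pi,\nu)=v_0,\qquad\mathbb E_0[f(a)v(\pi,\nu)]=\tfrac\lambda2\,p_\pi(a).\tag{2}$$

With permutations, each step uses fresh randomness, and the averaged law of the opponent's move does not depend on $(s,b)$. With sign tables, the utility is a fair coin whether or not the game is stopped. This gives the first identity.

For the second, condition on the play and its coins. If there was no noise move and the actions were $a$, then $f(a)$ times the utility equals the utility. In every other case, the play never inspected one of the permutations $\sigma_{i,a_i}$, or one of the signs whose product is $f(a)$. That object is still uniform and independent of the others, so $f(a)$ has conditional mean zero. Finally, given no noise move, the utility is a fair coin independent of the actions. This proves (2).

Let $\epsilon=\frac12\min\{1,(\alpha T)^{-1/2}\}$, and let $\mathbb P_a$ have density $1+\epsilon f(a)$ with respect to $\mathbb P_0$. Draw $\nu^1,\dots,\nu^T$ independently from $\mathbb P_a$. By (2), the expected regret against the fixed action sequence $a$ is

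$$\tfrac{\lambda\epsilon T}2\big(1-\mathbb E_a\bar p(a)\big),\qquad\text{where }\bar p=\tfrac1T\sum_tp_{\pi^t}.\tag{3}$$

Given the learner's choices, the likelihood ratio of $Y$ is $1+\epsilon\phi_a(Y)$, and $\mathbb E_0\phi_a(Y)=0$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, one round contributes at most $\epsilon^2\mathbb E_0\phi_a(Y)^2$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ between the laws of the transcript. Here the transcript consists of the learner's randomness and all enlarged observations.

By the chain rule, this divergence is at most $\epsilon^2\alpha T\le\frac14$ on average over $a$. Pinsker's and Jensen's inequalities, together with $\sum_a\bar p(a)=1$, give

$$A^{-H}\sum_a\mathbb E_a\bar p(a)\le A^{-H}+\sqrt{1/8}<0.61.$$

So for some $a$, expression (3) is at least $0.39\,\epsilon T/4\ge\frac1{21}\min\{T,\sqrt{T/\alpha}\}$. Some fixed opponent sequence attains at least this average. ∎

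In Sections A.2–A.5, all expectations are under $\mathbb P_0$.

### A.2 The Posterior Given Value Tables

Consider permutations with either kind of noise, and let $\rho^1,\dots,\rho^k$ be the evaluated strategies. For stop noise, omit all references to $J_i$.

Let $\tau$ record the sampled play and its coins. At each visited pair $(s_i,b_i)$, it also records $z_i=\sigma_{i,b_i}(s_i)$, the variable $\xi_i(s_i,b_i)$, and the index $r$ if a jump occurred. For steps after a stop, set $(s_i,b_i)=(1,1)$ and still record $z_i$ and $\xi_i(1,1)$.

Sampling inspects nothing else. Hence, given $\tau$, the permutations and noise variables remain independent, and:

- $\sigma_{i,b_i}$ is uniform subject to $s_i\mapsto z_i$, while the other permutations are uniform;
- the unrecorded variables $\xi_i(s,b)$ are uniform;
- at most one entry of each $J_i$ is fixed, and the others are uniform.

Let $Y$ consist of $\tau$, all $J_i$, and the $k$ tables. After revealing $\tau$, we reveal the rest in the order $i=H,\dots,1$. At step $i$ we reveal $J_i$ and then, for each $b$, the *column* of values $(Q_i^{\rho^1}(s,b),\dots,Q_i^{\rho^k}(s,b))_{s\in[S]}$. Let $\mathcal F_{i+1}$ be the information revealed before step $i$ is treated. By (1), it determines

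$$x_j=\big(V^{\rho^1}_{i+1}(j),\dots,V^{\rho^k}_{i+1}(j)\big)\in[0,1]^k\qquad(j\in[S]).$$

Column $(i,b)$ is a function of previously revealed data and of the single pair $(\sigma_{i,b},\xi_i(\cdot,b))$. Revealing it therefore preserves the conditional independence of these pairs and changes the conditional law of that pair only.

Let $P_{i,b}$ be the matrix with entries $\mathbb 1[\sigma_{i,b}(s)=j]$, and set

$$C_{i,b}=\mathbb E[P_{i,b}\mid Y]-\mathbf 1\mathbf 1^\top/S .$$

The posterior mean is a convex combination of permutation matrices. So $C_{i,b}$ has zero row and column sums, $\|C_{i,b}\|\le1$, and $\|C_{i,b}\|_F^2=\|\mathbb E[P_{i,b}\mid Y]\|_F^2-1$.

View $g$ as a vector, which is orthogonal to $\mathbf 1$. Conditional independence gives $\phi_a(Y)=(C_{1,a_1}\cdots C_{H,a_H}g)_1$. Define

$$M_{H+1}=gg^\top,\qquad M_i=\frac1A\sum_bC_{i,b}M_{i+1}C_{i,b}^\top .$$

Each $M_i$ is positive semidefinite and determined by $\mathcal F_i$, and

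$$A^{-H}\sum_a\phi_a(Y)^2=(M_1)_{11}\le\|M_1\|\le\|M_1\|_F,\qquad\|M_{H+1}\|=\|M_{H+1}\|_F=S.\tag{4}$$

When the step $i$ is fixed, we write $C_b=C_{i,b}$ and let $\mathbb E'$ denote expectation given $\mathcal F_{i+1}$ and $J_i$.

**Lemma 2.** *Let $Z$ be a symmetric matrix determined by $\mathcal F_{i+1}$, and let $X_b=C_bZC_b^\top$. For $b\ne b'$,*

$$\mathbb E'\operatorname{tr}(X_bX_{b'})=\frac{\mathbb E'\operatorname{tr}X_b\cdot\mathbb E'\operatorname{tr}X_{b'}}{S-1}.$$

*Proof.* The matrices $X_b$ and $X_{b'}$ are conditionally independent. One of the two actions, say $b$, differs from $b_i$. The conditional law of $(\sigma_{i,b}(s),\xi_i(s,b))_s$ is then invariant under relabeling $s$, and such a relabeling permutes the rows of $C_b$. So $\mathbb E'X_b$ is invariant under conjugation by permutation matrices. It also annihilates $\mathbf 1$. Therefore

$$\mathbb E'X_b=\frac{\mathbb E'\operatorname{tr}X_b}{S-1}\big(I-\mathbf 1\mathbf 1^\top/S\big).$$

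Multiply by $\mathbb E'X_{b'}$, which annihilates $\mathbf 1$, and take the trace. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Let $n\le S$ and $o_1,\dots,o_n\in[0,1)$. Let $\sigma$ be a uniform permutation of $[n]$ with matrix $P$. Let $y_s=o_{\sigma(s)}+\delta\xi_s$, where the $\xi_s$ are uniform on $[0,1]$ and independent of each other and of $\sigma$. Then*

$$\mathbb E\,\big\|\mathbb E[P\mid y]\big\|_F^2\le K:=8H\ln(eS).$$

*Proof.* Put $I_j=[o_j,o_j+\delta]$. Given $y$, the permutation is uniform on the set $F$ of permutations with $y_s\in I_{\sigma(s)}$ for all $s$. For $\sigma\in F$, let $D_j(\sigma)$ be the number of $j'\in[n]$ such that exchanging the preimages of $j$ and $j'$ gives a member of $F$. We count $j'=j$, so $D_j\ge1$.

Let $F_{sj}=\{\sigma\in F:\sigma(s)=j\}$. For $\sigma\in F_{sj}$, the exchanged permutation sends $s$ to $j'$, so it determines both $j'$ and $\sigma$. Hence $\sum_{\sigma\in F_{sj}}D_j(\sigma)\le|F|$. By Cauchy–Schwarz,

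$$|F_{sj}|^2\le|F|\sum_{\sigma\in F_{sj}}\frac1{D_j(\sigma)}.$$

Dividing by $|F|^2$, summing over $s$ and $j$, and taking expectations yields

$$\mathbb E\,\|\mathbb E[P\mid y]\|_F^2\le\sum_j\mathbb E[1/D_j].$$

The variables $w_j=y_{\sigma^{-1}(j)}$ are independent and uniform on $I_j$. An index $j'$ counts toward $D_j$ exactly when $w_j\in I_{j'}$ and $w_{j'}\in I_j$.

Divide $[0,1)$ into $4H$ cells of length $\delta/2$. Consider a cell containing $n'$ of the points $o_j$, and let $j$ have rank $r$ among them in increasing order, with ties broken arbitrarily. If $w_j$ lies in the upper half of $I_j$, it lies in $I_{j'}$ for all $n'-r$ indices of higher rank. If it lies in the lower half, the same holds for all $r-1$ indices of lower rank. Each other $j'$ in the cell independently satisfies $w_{j'}\in I_j$ with probability at least $\frac12$.

Since $\mathbb E[1/(1+\mathrm{Bin}(u,\frac12))]\le2/(u+1)$, we obtain

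$$\mathbb E[1/D_j]\le\frac1{n'-r+1}+\frac1r .$$

The sum over one cell is at most $2\ln(eS)$, and there are $4H$ cells. ∎

*Proof of Theorem 1.* With stop noise and $k=1$, column $(i,b)$ has entries $(1-\delta)x_{\sigma_{i,b}(s)}+\delta\xi_i(s,b)$. Lemma 3 gives $\mathbb E'\|C_b\|_F^2\le K$ for every $b$. For $b=b_i$ we apply it to the $S-1$ unrecorded rows. The recorded row adds $1$ to the squared norm, and centering subtracts $1$.

We have $\|M_i\|\le\frac1A\|M_{i+1}\|\,\|\sum_bC_bC_b^\top\|$. The last norm equals that of the block matrix $(C_b^\top C_{b'})_{b,b'}$. Its block-diagonal part has norm at most $1$. By Lemma 2 with $Z=I$, its off-diagonal part has expected squared Frobenius norm

$$\sum_{b\ne b'}\mathbb E'\operatorname{tr}\big(C_bC_b^\top C_{b'}C_{b'}^\top\big)\le\frac{A^2K^2}{S-1}\le\frac1{H^2},$$

where the last step is the hypothesis on $S$. Thus $\mathbb E'\|M_i\|\le\frac{1+1/H}A\|M_{i+1}\|$, and so $\mathbb E\|M_1\|\le eSA^{-H}$. By (4), Lemma 1 applies with $\alpha=eSA^{-H}$. The theorem follows because $21\sqrt e<35$. ∎

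### A.4 Proof of Theorem 2

Use jump noise, fix a step $i$, and drop it from the notation. Row $s$ of column $b$ is

$$(1-\delta)x_{\sigma_b(s)}+\frac\delta m\sum_{r=1}^m\xi(s,b)_r\,x_{J_r}.$$

Choose $B\subseteq[m]$ so that $(x_{J_r})_{r\in B}$ is a basis of $\operatorname{span}(x_{J_1},\dots,x_{J_m})$ of maximum volume among such bases. Then $|B|\le k$. Call a state $j$ *good* if $x_j=\sum_{r\in B}c_r(j)x_{J_r}$ with $c(j)\in[-1,1]^B$. Let $W$ be the number of good states.

**Many states are good.** We show that $\mathbb E[W\mid\mathcal F_{i+1}]\ge S/2$. Append an independent uniform state $J_{m+1}$. Call an index *essential* if it belongs to every maximum-volume basis chosen from $x_{J_1},\dots,x_{J_{m+1}}$. At most $k$ indices are essential. Given $\mathcal F_{i+1}$, at least $m$ of the entries, including the last, are independent and uniform. By symmetry, $m+1$ is essential with probability at most $k/m=\frac12$.

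If $m+1$ is not essential, then $B$ is also a maximum-volume basis for the longer list. Cramer's rule then shows that $J_{m+1}$ is good, which proves the claim.

**Nearby good states are often confused.** Partition $[-1,1]^B$ into at most $L=(32k^2H)^k$ cubes of side $\delta/(4km)$. Within each cube, pair up the good states other than $z_i$ according to their coefficient vectors. This gives at least $(W-1-L)/2$ disjoint pairs.

For a fixed $b$, additionally reveal the preimage of every unpaired state, the unordered pair of preimages of every pair, and all noise coordinates outside $B$. By Jensen's inequality, this can only increase the expected squared Frobenius norm of the posterior mean.

Now subtract the revealed noise and use coordinates in the basis $B$. The row that maps to a paired state $j$ shows a uniform point of the cube $(1-\delta)c(j)+[0,\delta/m]^B$. The two cubes of a pair overlap in a fraction at least $(1-\frac1{4k})^k\ge\frac34$ of their volume. So with probability at least $\frac9{16}>\frac12$, both points lie in the overlap. The two assignments are then equally likely, and the pair contributes $1$ rather than $2$ to the squared norm. Every row contributes at most $1$ in any case. Therefore

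$$\mathbb E'\|C_b\|_F^2\le K_J:=S-1-\frac{W-1-L}4 .$$

Since $1+L\le S/4$, we get $\mathbb E[K_J\mid\mathcal F_{i+1}]\le S-1-\frac S{16}\le\frac{15}{16}(S-1)$.

**The recursion contracts.** Let $X_b=C_bM_{i+1}C_b^\top$. Because $\|C_b\|\le1$,

$$\|X_b\|_F\le\|M_{i+1}\|_F,\qquad0\le\operatorname{tr}X_b\le\|C_b^\top C_b\|_F\|M_{i+1}\|_F\le\|C_b\|_F\|M_{i+1}\|_F .$$

Expanding $\|M_i\|_F^2=A^{-2}\sum_{b,b'}\operatorname{tr}(X_bX_{b'})$ and applying Lemma 2 gives

$$\mathbb E'\|M_i\|_F^2\le\Big(\frac1A+\Big(1-\frac1A\Big)\frac{K_J}{S-1}\Big)\|M_{i+1}\|_F^2 .$$

Averaging over $J$ bounds the factor by $31/32$. Hence $\mathbb E\|M_1\|_F\le S(31/32)^{H/2}\le Se^{-H/64}$. By (4), Lemma 1 applies with $\alpha=Se^{-H/64}$. ∎

### A.5 Proof of Theorem 3

We recall the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21). If $Z$ is a polynomial of degree at most $d$ in independent uniform signs and $\kappa\ge2$, then

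$$(\mathbb E|Z|^\kappa)^{1/\kappa}\le(\kappa-1)^{d/2}(\mathbb EZ^2)^{1/2}.$$

Use sign tables with stop noise. The randomness of the sampling strategy and the opponent's $H$ coins are independent of the opponent's parameters. We include them in the observation and condition on them throughout.

Let the *full play* be the play of the sampling strategy against the maps with no noise moves. The actual play follows it until a possible stop. Let $Y$ consist of the $d$ table signs that the full play meets, the $AH$ values $q(\pi,\nu,h,b)$ along it, and the utility of the actual play. This is an enlarged observation.

Given all the sign tables, the full play is fixed. Its value at step $i$ and action $b$ is $\delta\xi_i(s_i,b)$ plus a function of the noise at later steps. This holds for any history-dependent $\pi$. Revealing the noise from step $H$ down to step $1$ shows that the $AH$ values have joint density at most $\delta^{-AH}$. So, given the sign tables, the density of $Y$ with respect to the uniform probability measure on $\{\pm1\}^d\times[0,1]^{AH}\times\{0,1\}$ is at most

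$$\Lambda=2^{d+1}(2H)^{AH}\le e^{2AH\ln(2H)}.$$

The functions $f(a)$ are distinct multilinear monomials of degree $d$, so they are orthonormal. Let $u(y)$ be a unit vector in the direction of $\phi(y)=(\phi_a(y))_a$, chosen arbitrarily if $\phi(y)=0$. Put $Z_y=\sum_au_a(y)f(a)$. Then $\mathbb EZ_y^2=1$ for each fixed $y$, and $\|\phi(Y)\|_2=\mathbb E[Z_Y\mid Y]$. Jensen's inequality, the density bound and hypercontractivity give

$$\mathbb E\|\phi(Y)\|_2^\kappa\le\mathbb E|Z_Y|^\kappa\le\Lambda\sup_y\mathbb E|Z_y|^\kappa\le\Lambda\kappa^{d\kappa/2}.$$

Take $\kappa=4A\ell\ln(2H)$, so that $\Lambda^{2/\kappa}\le e^d$. Then

$$\mathbb E\|\phi(Y)\|_2^2\le(e\kappa)^d\le(11A\ell\ln(2H))^{H/\ell}.$$

Dividing by $A^H$ and applying Lemma 1 finishes the proof. ∎

### A.6 Proof of Theorem 4

All four parts use the same algorithm, with a parameter $n\in\{0,\dots,H\}$. Suppose that after each round the learner can compute $V^\mu_{n+1}$ against $\nu^t$ for every deterministic Markov $\mu$. For $n=0$, only the value at the initial state is needed.

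Sample actions uniformly and cut the play after $n$ steps. Let $n'\le n$ be the number of actions taken. Let $Z(\mu)$ be the utility if the game was stopped by then, and $V^\mu_{n+1}(s_{n+1})$ otherwise. The estimator

$$\hat c^t(\mu)=A^{n'}\,\mathbb 1[\mu\text{ agrees with the }n'\text{ actions}]\,(1-Z(\mu))$$

is nonnegative, has mean $1-v(\mu,\nu^t)$, and has second moment at most $A^n$.

Run exponential weights over the $A^{SH}$ deterministic Markov strategies with learning rate $\eta$. Its distributions $w^t$ satisfy the standard inequality for nonnegative losses,

$$\sum_t\langle w^t,\hat c^t\rangle-\sum_t\hat c^t(\mu)\le\frac{SH\ln A}\eta+\frac\eta2\sum_t\langle w^t,(\hat c^t)^2\rangle .$$

Taking expectations and optimizing $\eta$ shows that playing $\mu^t\sim w^t$ has regret at most $U_n$.

**(a)** The final utilities are known, so we may take $n=H$.

**(b)** Name $S+1$ independent Markov strategies, drawing each of their action distributions independently and uniformly from the simplex. For each $i$, the map $\rho\mapsto V_{i+1}^\rho\in\mathbb R^S$ is polynomial. Let $E_i$ be the affine hull of its image. A polynomial that is not identically zero vanishes with probability zero. So a sample almost surely avoids any given proper affine subspace of $E_i$, and the $S+1$ samples almost surely span $E_i$ affinely.

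Choose any Markov $\hat\nu$ that satisfies (1) for the observed tables. For each $(i,s,b)$, the first equation in (1) defines one affine function of $V_{i+1}$ under $\hat\nu$ and another under $\nu^t$. They agree on the samples, and hence on $E_i$. By backward induction, every Markov strategy has the same values against $\hat\nu$ as against $\nu^t$. So we may take $n=0$.

**(c)** Draw $SA\ge S+1$ random strategies $\rho^{(s,b)}$ as in (b). Let $\pi^t$ take the first action of $\mu^t$, and follow $\mu^t$ at all histories that begin with that action. Then $v(\pi^t,\nu^t)=v(\mu^t,\nu^t)$.

At histories that begin with any other action, let $\pi^t$ act arbitrarily at step 2 and follow $\rho^{(s_2,b_2)}$ from step 3 on. The opponent may legally move to any state. So for each $(s_2,b_2)$, every $(i,s)$ with $i\ge3$ is the end of such a history. Reading at most $S^2A^2H$ values gives the tables of all the $\rho^{(s,b)}$ at steps $i\ge3$. The argument of (b), restricted to those steps, allows us to take $n=2$.

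**(d)** Draw one $\rho$ as in (b). At every state play $\pi^t=(1-\gamma)\mu^t+\gamma\rho$, where $\gamma=1/(HT)$. This changes the value by at most $H\gamma=1/T$ per round. For any two opponents in the countable set, the polynomials $v(\cdot,\nu)$ on Markov strategies either coincide or almost surely differ at $\pi^t$. So $v(\pi^t,\nu^t)$ almost surely determines $v(\mu,\nu^t)$ for every Markov $\mu$, and we may take $n=0$. This argument does not use the particular rules of $\mathcal G(S,A,H)$. ∎

## B Related Work

The oracle model comes from McAleer et al. (2023). Fiegel et al. (2023) keep the fixed sampling policy, dispense with the oracle, and obtain near-optimal dependence on the size of the game tree. Both works measure complexity by the tree, which in our games is exponentially larger than the state space.

The closest lower bounds assume bandit feedback. Tian et al. (2021) prove a bound of $\Omega(\min\{T,\sqrt{2^HT}\})$ when the opponent's actions are hidden. We borrow their idea of concealing a fixed secret behind transitions that are redrawn in every round. Liu et al. (2022), building on Kwon et al. (2021), prove exponential bounds when the opponent's actions are observed. Schlisselberg et al. (2026) compare bandit and full feedback, and attribute exponential Markov regret to bandit feedback on the transitions. Wang et al. (2026) treat history-dependent comparators. Theorem 1 shows that the exponential dependence survives an exact linear measurement of every transition distribution in every round, namely the one in (1). We know of no earlier lower bound of this kind with exact value feedback.

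On the positive side, Abbasi-Yadkori et al. (2013) and Liu et al. (2022) run exponential weights over policies when the transitions or the opponent's strategy are revealed. Theorem 4(b)–(d) reduces value feedback to that setting, apart from the first two steps in (c). Theorem 4(a) combines the uniformly random trajectories of Kearns et al. (1999) with the exponential weights analysis of Auer et al. (2002).

Several of our tools are borrowed. The change of measure in Lemma 1 follows Auer et al. (2002). Compositions of random matchings appear in streaming lower bounds, for example in Assadi and Vishvajeet N (2021). The exchange count in Lemma 3 is an instance of the switching method from combinatorics, and the maximum-volume basis in Section A.4 is the usual construction of a barycentric spanner. Using hypercontractivity to limit what a short message reveals about many parities follows Gavinsky et al. (2007).
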